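# Stochastic Bilevel Optimization under Joint Smoothness of Any Order: The Optimal Sample Complexity of Each Level

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order stochastic bilevel optimization is known to need $\epsilon^{-6}$ samples, and $\epsilon^{-4-2/p}$ samples under order-$p$ smoothness in the lower-level variable. The instances behind these bounds put a hard single-level problem into the upper-level objective. They are therefore excluded once that objective has a Lipschitz Hessian, as is often assumed for nonconvex lower levels.

We determine the complexity under smoothness in both variables. Suppose that the upper level has $a\ge1$ Lipschitz derivatives, the lower level has $b\ge 2$ Lipschitz derivatives and satisfies the Polyak–Łojasiewicz condition, and the gradient noise has a finite $s$-th moment, $1<s\le2$. Up to logarithmic factors, the optimal numbers of upper-level and lower-level samples are

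$$\epsilon^{-\frac1a-\frac{2s-1}{s-1}}\qquad\text{and}\qquad \epsilon^{-\frac{b}{b-1}\cdot\frac{2s-1}{s-1}}.$$

Thus the cost of each level depends only on its own smoothness. With finite variance, the lower-level exponent is $3+3/(b-1)$, and analytic objectives can be optimized with $\tilde O(\epsilon^{-3})$ samples. A single-loop decentralized algorithm without clipping attains these rates with linear speedup. The lower bound uses a new multiscale construction on a binary tree and holds even when the upper level is a known convex quadratic.

## 1 Introduction

In bilevel optimization, an upper-level loss $f(x,y)$ is minimized while $y$ is constrained to minimize a lower-level loss $g(x,\cdot)$. Hyperparameter optimization is a typical example. In such applications the lower level is often nonconvex, the data are spread over many workers, and the gradient noise may have infinite variance.

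Zhang, Zhang, Liang and Gao [1] treat these three features together. They assume that $f$ and $g$ have jointly Lipschitz Hessians, that the stochastic gradients are Lipschitz on average, and that both $g$ and the penalty function $g+\delta f$ satisfy the Polyak–Łojasiewicz (PL) condition. Their normalized variance-reduced method finds an $\epsilon$-stationary point with $O(\epsilon^{-5s/(2(s-1))})$ samples, which is $O(\epsilon^{-5})$ for finite variance. They note that reaching the single-level complexity $O(\epsilon^{-3})$ is open.

Recent lower bounds for strongly convex lower levels [8, 9, 10] do not settle what is possible in this setting. In their instances, $f$ contains a long chain in $x$ with third derivatives of order $1/\epsilon$, so its Hessian is not uniformly Lipschitz. The same obstacle arises without noise [4, Remark 4.1]. In hyperparameter optimization, by contrast, $f$ is a smooth validation loss that does not depend on $x$. The matching algorithms [7, 9, 10] use additional smoothness only in $y$, and their complexity never falls below $\epsilon^{-4}$.

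This paper finds the complexity under joint smoothness of every order. Three difficulties have to be overcome.

1. **The hard instance must be generated by the lower level.** A lower level with $b$ Lipschitz derivatives can produce a term that varies at scale $r$ and has amplitude $r^b$. The standard chain varies at a small scale but has amplitude of order one.
2. **The smoothness of the hyper-objective is not enough.** The hyper-objective is only as smooth as the rougher level allows. Applying a single-level method to it would waste the smoothness of the other level.
3. **The lower-level Hessian is singular.** Under the PL condition, the multiplier in the hypergradient is not unique and can drift. Estimators that reuse past samples need it to stay bounded and move slowly.

We resolve the first difficulty with a randomized search on a binary tree, whose expected reward splits into one admissible term per scale. For the other two, we design a normalized iteration whose variables all move by $O(\epsilon)$ per step, and we track each level separately along this path. Table 1 gives the resulting exponents for finite variance.

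| Smoothness order $b$ of $g$ | $2$ | $3$ | $4$ | general | analytic |
|---|---|---|---|---|---|
| Earlier upper bounds, strongly convex $g$ [7, 9, 10] | $6$ | $5$ | $14/3$ | $4+\frac{2}{b-1}$ | $4$ |
| This paper, PL $g$ | $6$ | $9/2$ | $4$ | $3+\frac{3}{b-1}$ | $3$ |
| This paper, with mean-square Lipschitz stochastic gradients | $4$ | $7/2$ | $10/3$ | $3+\frac{1}{b-1}$ | $3$ |

*Table 1: Exponent of $1/\epsilon$ in the number of lower-level samples, ignoring logarithms. For every finite $b$, the last two rows are optimal however smooth $f$ is.*

The question raised in [1] thus has a two-part answer. **Mean-square Lipschitz stochastic gradients, which give $\epsilon^{-3}$ in single-level optimization, do not give it in bilevel optimization at any finite order of smoothness. For analytic objectives, $\tilde O(\epsilon^{-3})$ is attainable without any smoothness of the samples.**

## 2 Related Work

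### 2.1 First-Order Stochastic Bilevel Optimization

For strongly convex lower levels, the penalty method of [2] uses $\tilde O(\epsilon^{-7})$ samples, and [5, 6] lowered the exponent to $6$. Higher-order finite differences give $\tilde O(\epsilon^{-4-2/p})$ under order-$p$ smoothness in $y$ [7], where $p$ corresponds to our $b-1$. If the sample Hessians are also Lipschitz, variance reduction gives $\tilde O(\epsilon^{-3})$ [11]. We make no assumption on sample Hessians. For PL lower levels, [1, 3, 4] also assume that the penalty function is PL, while [12] uses Hessian-vector products.

The lower bounds of [5] concern an oracle that is reliable only near the lower-level solution. For globally unbiased oracles, [8] proves $\Omega(\epsilon^{-6})$, and [9, 10] prove $\Theta(\epsilon^{-4-2/p})$. These are the closest results to ours. From them we take the idea of confining the hidden signal to a narrow range of a lower-level coordinate. Random rotations and Bernoulli revelation come from [14, 15].

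The tree construction is new to our knowledge. Its self-similar scaling was suggested by Whitney's example of a function that is not constant on a connected set of critical points [26].

Our algorithm updates $x$, $y$ and a multiplier together, as in [13]. It replaces Hessian-vector products by finite differences, as in [9, 11], with Chebyshev nodes as in [10]. Its potential function is a variant of Fletcher's penalty function [25].

### 2.2 Stochastic Optimization under Heavy-Tailed Noise

Normalization can replace clipping in single-level problems [16, 17]. Tight rates with variance reduction appear in [18], and near-optimal decentralized rates in [22].

Momentum evaluated at an extrapolated point exploits a Lipschitz Hessian [19]. Several extrapolated points exploit higher smoothness [20], including under heavy-tailed noise [21]. We use the estimator of [20, 21], and our upper-level complexity equals their single-level rate. For the lower level, we apply it to a finite difference of gradients, viewed as a function of $x$, $y$ and the multiplier.

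## 3 Problem Setup

### 3.1 Problem Definition

There are $K$ workers. Worker $k$ holds $f^{(k)}(w)=\mathbb E f^{(k)}(w;\xi)$ and $g^{(k)}(w)=\mathbb E g^{(k)}(w;\zeta)$, where $w=(x,y)$. With $f=\frac1K\sum_k f^{(k)}$ and $g=\frac1K\sum_k g^{(k)}$, the problem is

$$\min_{x,\;y\in Y^*(x)} f(x,y),\qquad Y^*(x)=\arg\min_y g(x,y).\tag{3.1}$$

We write $g^*(x)=\min_y g(x,y)$ and $\Phi(x)=\inf_{y\in Y^*(x)}f(x,y)$.

### 3.2 Assumptions

**Assumption 3.1 (Smoothness).** There are integers $a\ge1$, $b\ge2$ and constants $0<\mu\le\ell$, $\Delta>0$ such that the following hold.

1. The derivatives of $f^{(k)}$ of orders $1,\dots,a$ and of $g^{(k)}$ of orders $1,\dots,b$ are $\ell$-Lipschitz in $w$. Also, $\|\nabla_yf\|\le\ell$.
2. The set $Y^*(x)$ is nonempty, and $\|\nabla_yg(x,y)\|^2\ge2\mu\,(g(x,y)-g^*(x))$ for all $x,y$.
3. The starting point satisfies $f(w_0)-\inf\Phi\le\Delta$ and $\|\nabla f^{(k)}(w_0)\|+\|\nabla_yg^{(k)}(w_0)\|\le\Delta$.

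**Assumption 3.2 (Heavy-tailed noise).** Samples are independent. On each worker, the errors $e_f(w)$ and $e_g(w)$ of the two stochastic gradients have mean zero. For some $s_f,s_g\in(1,2]$ and all $w,w'$,

$$\mathbb E\|e_f(w)\|^{s_f}\le\sigma_f^{s_f},\qquad \mathbb E\|e_g(w)\|^{s_g}\le\sigma_g^{s_g},\qquad \mathbb E\|e_g(w)-e_g(w')\|^{s_g}\le \bar L^{s_g}\|w-w'\|^{s_g}.$$

Here $\bar L\in[\sigma_g,\infty]$. The value $\bar L=\infty$ is allowed and removes the last condition.

**Assumption 3.3 (Network).** The mixing matrix $E$ of the communication graph is symmetric and doubly stochastic. Its operator norm on $\mathbf 1^\perp$ is $\lambda<1$.

**Notations.** Norms are Euclidean norms or the induced operator norms, and $\nabla^m$ is the $m$-th derivative. We set $\kappa=\ell/\mu$ and $s'=s/(s-1)$. A bar on an iterate denotes its average over workers. Constants in $O(\cdot)$ depend only on $\ell,\mu,\Delta,a,b,s_f,s_g$. A tilde also hides powers of $\log(1/\epsilon)$.

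### 3.3 Constrained Reformulation

Let $c(w)=\nabla_yg(w)$, let $J(w)$ be the Jacobian of $c$, and let $H(w)=\nabla^2_{yy}g(w)$. By the PL condition, (3.1) is the minimization of $f$ over $\mathcal M=\{w:c(w)=0\}$. Define

$$p(w,v)=\nabla f(w)+J(w)^\top v,\qquad \mathcal R(w)=\|c(w)\|+\min_{\|v\|\le\kappa}\|p(w,v)\|.$$

The KKT residual $\mathcal R$ is meaningful even if $\Phi$ is not differentiable. In the usual settings it controls the hypergradient.

**Proposition 3.4.** Under Assumption 3.1, $\mathcal R$ vanishes at every local solution of (3.1). Moreover, $\|\nabla\Phi(x)\|=O(\mathcal R(x,y))$ in each of the following cases:

1. $g$ is $\mu$-strongly convex in $y$;
2. $a\ge2$, and $g+\delta f$ is $\mu$-PL in $y$ for all sufficiently small $\delta\ge0$.

## 4 Decentralized Normalized Gradient Algorithm with Extrapolated Momentum

### 4.1 Algorithm Design

Each worker keeps $z=(x,y,v)$ and estimates the pair $\mathcal G(z)=(p(w,v),c(w))$.

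**Interpolation weights.** For an order $m$, let $\alpha_1,\dots,\alpha_m\in[-1,1]$ be the zeros of the $m$-th Chebyshev polynomial, with Lagrange basis $L_1,\dots,L_m$. For $\gamma\in(0,1]$, put

$$\omega_i=L_i'(0),\qquad \theta_i=\frac{L_i(0)-(1-\gamma)L_i(-\gamma)}{\gamma}.$$

Every polynomial $\pi$ of degree less than $m$ satisfies

$$\pi'(0)=\sum_i\omega_i\pi(\alpha_i),\qquad \pi(0)=(1-\gamma)\pi(-\gamma)+\gamma\sum_i\theta_i\pi(\alpha_i).\tag{4.1}$$

**Sampled fields.** With a radius $\tau\in(0,1]$ and the weights of order $b$, set

$$G_f^{(k)}(z;\xi)=\big(\nabla f^{(k)}(w;\xi),\,0\big),$$

$$G_g^{(k)}(z;\zeta)=\Big(\frac1\tau\sum_{i=1}^b\omega_i\nabla g^{(k)}(x,y+\tau\alpha_iv;\zeta),\ \nabla_yg^{(k)}(w;\zeta)\Big).$$

**Normalized direction.** For a pair $q=(\hat p,\hat c)$, let $|q|=\|\hat p\|+\|\hat c\|$ and

$$D(q,v)=-\Big(\frac{\hat p_x}{|q|},\ \ \frac{\hat p_y+\rho\hat c}{|q|},\ \ R\rho\Big(R\frac{\hat p_y}{|q|}+v\Big)\Big),$$

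with $0/0=0$. The constants $R,\rho\ge1$ depend only on $\ell,\mu$ and are fixed in (A.2). All three variables share one normalization. The weight decay on $v$ keeps the multiplier bounded.

**Communication.** Write $\operatorname{dev}(z)=\max_k\|z^{(k)}-\bar z\|$. Chebyshev-accelerated gossip [23] preserves averages. In $j$ rounds it contracts the Frobenius norm of the deviation by the factor $2(1+\sqrt{1-\lambda})^{-j}$. Hence $O(\log(2K)/\sqrt{1-\lambda})$ rounds implement an average-preserving operator $\operatorname{Mix}$ with

$$\operatorname{dev}(\operatorname{Mix}z)\le\frac{\operatorname{dev}(z)}{2K^2}.\tag{4.2}$$

> **Algorithm 1.** Set $z_0^{(k)}=(w_0,0)$ and $q_{-1}^{(k)}=M_{-1}^{(k)}=0$. For $t=0,\dots,T-1$, worker $k$ does the following.
>
> 1. *Estimation.* Update $M_{f,t}^{(k)}$ using $(G,m,\gamma,B)=(G_f^{(k)},a,\gamma_f,B_f)$, and $M_{g,t}^{(k)}$ using $(G_g^{(k)},b,\gamma_g,B_g)$. At $t=0$, the estimator is the mean of $G(z_0;\cdot)$ over $\lceil B/\gamma\rceil$ samples. For $t>0$, let $\hat G$ be the mean of $G$ over $B$ fresh samples, and set
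> $$M^{(k)}_{\cdot,t}=(1-\gamma)M^{(k)}_{\cdot,t-1}+\gamma\sum_{i=1}^m\theta_i\,\hat G\Big(z_t^{(k)}+\frac{\alpha_i}{\gamma}\big(z_t^{(k)}-z_{t-1}^{(k)}\big)\Big).$$
> 2. *Tracking.* Set $M_t^{(k)}=M_{f,t}^{(k)}+M_{g,t}^{(k)}$ and $q_t=\operatorname{Mix}(q_{t-1}+M_t-M_{t-1})$.
> 3. *Updating.* Set $\tilde z^{(k)}=z_t^{(k)}+\eta D(q_t^{(k)},v_t^{(k)})$ and $z_{t+1}=\operatorname{Mix}(\tilde z)$.

Each sample is evaluated at $O(1)$ points. When $\bar L=\infty$, the analysis is unchanged if every evaluation uses a fresh sample.

### 4.2 Convergence Rate

The effective noise level of the lower level is

$$\nu=\min\{\sigma_g\,\epsilon^{-1/(b-1)},\ \bar L\}.$$

**Theorem 4.1.** Let Assumptions 3.1–3.3 hold and let $0<\epsilon\le1/(R\rho)$. Set

$$\eta=\epsilon,\qquad T=\lceil\epsilon^{-2}\rceil,\qquad \tau=\epsilon^{1/(b-1)},\qquad \gamma_f=\epsilon^{1-1/a},\qquad \gamma_g=\epsilon/\tau,$$

$$B_f=1+\Big\lfloor\frac{\gamma_f}{K}\Big(\frac{\sigma_f}{\epsilon}\Big)^{s_f'}\Big\rfloor,\qquad B_g=1+\Big\lfloor\frac{\gamma_g}{K}\Big(\frac{\nu}{\epsilon}\Big)^{s_g'}\Big\rfloor.$$

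Then Algorithm 1 satisfies $\frac1T\sum_{t<T}\mathbb E\,\mathcal R(\bar w_t)=O(\epsilon)$. Each worker uses

$$O\Big(\epsilon^{-2}+\frac{\epsilon^{-1-\frac1a}}{K}\Big(\frac{\sigma_f}{\epsilon}\Big)^{s_f'}\Big)\qquad\text{and}\qquad O\Big(\epsilon^{-2}+\frac{\epsilon^{-1-\frac1{b-1}}}{K}\Big(\frac{\nu}{\epsilon}\Big)^{s_g'}\Big)$$

upper-level and lower-level samples, respectively. The number of communication rounds is $O(\epsilon^{-2}\log(2K)/\sqrt{1-\lambda})$.

**Corollary 4.2.** Suppose in addition that $\|\nabla^{m+1}f^{(k)}\|$ and $\|\nabla^{m+1}g^{(k)}\|$ are at most $\ell_0^m\,m!$ for all $m\ge1$, where $\ell_0$ is a fixed constant. For small $\epsilon$, Algorithm 1 with interpolation orders $O(\log(1/\epsilon))$ reaches the same accuracy using

$$\tilde O\big(\epsilon^{-2}+K^{-1}\epsilon^{-1}(\sigma/\epsilon)^{s'}\big)$$

samples per worker at each level. Here $(\sigma,s)$ are the noise parameters of that level.

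### 4.3 Lower Bound

We allow every randomized algorithm with a fixed sample budget. Before each fresh sample is drawn, the algorithm chooses up to $n_q$ points, where $n_q$ is any fixed integer. It then sees the value and all derivatives of the sampled loss at those points. Samples are counted over all workers, so the model includes decentralized algorithms.

**Theorem 4.3.** Fix $a\ge1$, $b\ge2$, $s_f,s_g\in(1,2]$ and $(\ell,\mu,\Delta)=(2,\frac12,2)$. Let $\epsilon$ be sufficiently small. Suppose that an algorithm guarantees $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$, in every dimension, on all instances of Assumptions 3.1–3.2 with $\mu$-strongly convex $g(x,\cdot)$. Then:

1. It needs $\tilde\Omega\big(\epsilon^{-1-\frac1{b-1}}[1+(\nu/\epsilon)^{s_g'}]\big)$ lower-level samples, even if $f$ is a convex quadratic known to the algorithm.
2. It needs $\tilde\Omega\big(\epsilon^{-1-\frac1a}[1+(\sigma_f/\epsilon)^{s_f'}]\big)$ upper-level samples, even if $g=\frac12\|y\|^2$.

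The two theorems have the following consequences.

1. **Both sample counts are optimal.** For fixed positive noise levels and $K\le1/\epsilon$, the bounds match up to logarithms and the speedup is linear. By Proposition 3.4, the lower bounds also apply to $\mathcal R$.
2. **A smooth lower level adds no cost.** If $a=1$, $b\ge4$ and the variance is finite, the total is $O(\epsilon^{-4})$ on one worker, as in single-level optimization. If $a\ge2$ and $b\ge5$, the exponent is below $4$.
3. **Lipschitz Hessians do not accelerate bilevel optimization.** For $a=b=2$ and no noise, $\tilde\Omega(\epsilon^{-2})$ queries are needed even with derivatives of every order. Single-level problems with the same smoothness need only $O(\epsilon^{-3/2})$ second-order queries [27]. So the third-order smoothness assumed for acceleration in [6] cannot simply be dropped.
4. **The rate of [1] improves.** Take $a=b=2$, $s_f=s_g=s$ and $\bar L<\infty$. Theorem 4.1 gives the exponent $2+s'$ in place of $5s'/2$.

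**Remark 4.4.** Assumption 3.1 of [1] is printed with first moments of the gradient and Hessian increments, while its proof uses second moments of the gradient increments. The comparison above uses the second-moment reading, and this distinction matters. Our instance with $b=2$ and $\bar L=\infty$ satisfies the first-moment conditions and requires the exponent $2+2s'$. This exceeds $5s'/2$ when $s>4/3$.

### 4.4 Proof Sketch

For the upper bound, one potential function decreases along $D$ whenever $|\mathcal G|$ is large compared with the estimation error and the step size. It therefore suffices to estimate $\mathcal G$ to accuracy $\epsilon$ along a path of length $O(1/\epsilon)$. Extrapolated momentum keeps a sample useful over a distance $\epsilon^{1/a}$ at the upper level and $\epsilon^{1/(b-1)}$ at the lower level. Each level thus pays for one mean estimation per segment of its own length. Appendix A gives the proof.

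For the lower bound, each node of a binary tree carries a hidden direction, and the directions must be found in post-order. Once a node is completed, its coordinate takes over the reward of its whole subtree and the finer coordinates are switched off. The total reward is at least one, but the part varying at scale $r$ has amplitude only $\tilde O(r^b)$. Each scale can then be generated by one lower-level coordinate. Appendix B gives the proof.

## 5 Conclusion

We determined, up to logarithms, the sample complexity of each level of a stochastic bilevel problem for all orders of joint smoothness and all tail indices. The upper bounds hold for PL lower levels on a network. The lower bounds already hold for strongly convex lower levels. We have not optimized the dependence on the condition number, the communication cost, or the noise-free term for higher orders of smoothness.

## Appendix A: Proof of the Upper Bound

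Section A.1 collects the geometry of the lower level, and Section A.2 proves the descent inequality. Sections A.3–A.5 bound the errors in that inequality, and Section A.6 combines them. Throughout, $C$ denotes constants depending only on $\ell,\mu,\Delta$. In particular, they do not depend on the interpolation orders.

### A.1 Supporting Terminologies and Lemmas

For $w=(x,y)$, let $w^*=(x,y^*)$, where $y^*$ is a point of $Y^*(x)$ nearest to $y$. The PL condition implies the error bound [24]

$$\|w-w^*\|\le\|c(w)\|/\mu.\tag{A.1}$$

The next lemma is standard (see [4]). We include its short proof.

**Lemma A.1.** On $\mathcal M$, the eigenvalues of $H$ lie in $\{0\}\cup[\mu,\ell]$, and $J$ and $H$ have the same range. Consequently, $J^\top H^\dagger H=J^\top$ on $\mathcal M$.

*Proof.* At a minimizer, $0\preceq H\preceq\ell I$. Along a unit eigenvector with eigenvalue $\beta$, the PL inequality reads $\beta^2t^2\ge\mu\beta t^2+o(t^2)$. Hence $\beta=0$ or $\beta\ge\mu$.

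For a unit vector $e$, (A.1) gives $y_t\in Y^*(x+te)$ with $\|y_t-y\|\le\kappa|t|$. Therefore

$$0=c(x+te,y_t)=tJ(e,0)+H(y_t-y)+O(t^2).$$

Project onto $\ker H$, divide by $t$, and let $t\to0$. This shows that $J(e,0)$ lies in the range of $H$. ∎

Fix a smooth function $\varphi$ that is supported in $[\mu/2,2\ell]$ and equals $1/t$ on $[\mu,\ell]$. For the analysis, define at every point

$$P=H\varphi(H),\qquad v^*=-\varphi(H)\nabla_yf,\qquad p^*=\nabla f+J^\top v^*,\qquad d=\varphi(H)\,p_y(w,v).$$

On $\mathcal M$ we have $\varphi(H)=H^\dagger$.

**Lemma A.2.** There is $C_0=C_0(\ell,\mu)\ge1$ such that $P$ and $v^*$ are $C_0$-Lipschitz and bounded by $C_0$, and the following hold whenever $R\ge1$ and $\|v\|\le R$:

1. $d=Pv-v^*$, $\ \|d\|\le C_0\|p\|$, and $\langle d,Pp_y\rangle\ge\frac\mu2\|d\|^2$;
2. $\|p-p^*\|\le C_0(\|d\|+R\|c\|)$;
3. $|\langle p_y^*,c\rangle|\le C_0\|c\|^2$;
4. $\mathcal R(w)\le CR\,|\mathcal G(z)|$.

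*Proof.* Write $\varphi(X)=\int\hat\varphi(t)e^{itX}dt$. Symmetric matrices satisfy $\|e^{itX}-e^{itY}\|\le|t|\|X-Y\|$. Thus $\varphi(H(w))$ is bounded and Lipschitz with dimension-free constants, and so are $P$ and $v^*$.

(1) The first two claims follow from $p_y=\nabla_yf+Hv$ and the definition of $d$. For the third, $Pp_y=Hd$, and $d$ lies in the spectral subspace on which $H\succeq\frac\mu2I$.

(2) We have $p-p^*=J^\top d+J^\top(I-P)v$. The matrix $J^\top(I-P)$ is Lipschitz and vanishes on $\mathcal M$. By (A.1), its norm is at most $C\|c\|$.

(3) We have $p_y^*=(I-P)\nabla_yf$. Moreover, $c(w)=H(w^*)(y-y^*)+O(\|c\|^2)$ and $(I-P(w^*))H(w^*)=0$. Since $\|P(w)-P(w^*)\|\le C\|c\|$, it follows that $\|(I-P(w))c\|\le C\|c\|^2$.

(4) The vector $v^*(w^*)$ has norm at most $\kappa$ and is within $C\|c\|$ of $v^*(w)$. Hence $\mathcal R(w)\le\|p^*\|+C\|c\|$. Now apply (1) and (2). ∎

**Lemma A.3** ([16], followed by Jensen's inequality). For a finite martingale difference sequence $X_i$ in Euclidean space and $s\in(1,2]$,

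$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\sqrt2\Big(\sum_i\mathbb E\|X_i\|^s\Big)^{1/s}.$$

*Proof of Proposition 3.4.* Let $w$ be a local solution and let $e\in\ker J(w)$. Then $c(w+te)=O(t^2)$, so by (A.1) there is a feasible point within $O(t^2)$ of $w+te$. Hence $\langle\nabla f,e\rangle=0$. It follows that $\nabla f=-J^\top v$ for some $v$ in the range of $J$, which is the range of $H$. Then $v=-H^\dagger\nabla_yf$ has norm at most $\kappa$, and $\mathcal R(w)=0$.

For the second claim, we first find $v_0$ with $p(w^*,v_0)=(\nabla\Phi(x),0)$. In case 1, the implicit function theorem provides it.

In case 2, [4, Lemmas 4.2–4.3], following [3], show that $\Phi$ is differentiable and that

$$\nabla\Phi(x)=\lim_{\delta\downarrow0}\Big[\nabla_xf(x,y_\delta)+\frac{\nabla_xg(x,y_\delta)-\nabla_xg(x,y^*)}{\delta}\Big]$$

for any minimizers $y_\delta$ of $(g+\delta f)(x,\cdot)$. The error bound for $g+\delta f$ lets us choose $\|y_\delta-y^*\|\le\kappa\delta$. Let $v_0$ be a limit point of $(y_\delta-y^*)/\delta$. The displayed formula and the optimality condition for $y_\delta$ give the two components of the required identity.

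Now let $v$ attain the minimum in $\mathcal R(w)$, and put $p'=p(w^*,v)$. By (A.1), $\|p'\|\le C\mathcal R(w)$. Since $p_y'=H(v-v_0)$, Lemma A.1 gives

$$p'-(\nabla\Phi(x),0)=J^\top(v-v_0)=J^\top H^\dagger p_y'.$$

Hence $\|\nabla\Phi(x)\|\le(1+\kappa)\|p'\|$. ∎

### A.2 Characterizing Interdependence between Updates

Fix the constants

$$A=2C_0+1,\qquad C_1=2C_0+A(1+\kappa),\qquad R=\max\{1,64C_0^2/\mu\},\qquad \rho=1+C_1^2R^2.\tag{A.2}$$

With $\Gamma(w)=g(w)-g^*(x)$, define the potential

$$V(z)=f(w)+\langle v^*(w),c(w)\rangle+A\,\Gamma(w)+\frac{\|d(z)\|^2}{2R\rho}.$$

Since $f(w)\ge f(w^*)-\kappa\|c\|$ and $\Gamma\ge\|c\|^2/(2\ell)$, we have $V\ge\inf\Phi-C$. The PL inequality and Assumption 3.1(3) then give

$$V(z_0)-\inf V\le C.\tag{A.3}$$

**Lemma A.4.** Let $\|v\|\le R$ and $\eta\le1/(R\rho)$. For arbitrary $q^{(1)},\dots,q^{(K)}$, put $z^+=z+\frac\eta K\sum_kD(q^{(k)},v)$. Then $\|v^+\|\le R$ and

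$$V(z^+)\le V(z)-\frac{\eta}{16}|\mathcal G(z)|+C\eta\max_k|q^{(k)}-\mathcal G(z)|+C\eta^2.$$

*Proof.* The vector $v^+$ is a convex combination of $v$ and vectors of norm at most $R$, which proves the first claim. Write $n=|\mathcal G(z)|=\|p\|+\|c\|$.

*Step 1: a first-order bound.* Let $u=(u_w,u_v)$, with $u_w=(u_x,u_y)$ and $\|v+u_v\|\le R$. The PL inequality at $(x+u_x,y^*)$ gives

$$g^*(x+u_x)\ge g(x+u_x,y^*)-\frac{\ell^2\|u_x\|^2}{2\mu}\ge g^*(x)+\langle\nabla_xg(w^*),u_x\rangle-C\|u_x\|^2.$$

Together with (A.1), this yields

$$\Gamma(w+u_w)\le\Gamma(w)+\langle c,u_y\rangle+\kappa\|c\|\|u_x\|+C\|u\|^2.$$

Lemma A.2 gives $\|d(z+u)-d(z)-Pu_v\|\le2C_0R\|u_w\|$. Expanding also $f$ and $c$, and using that $v^*$ is Lipschitz, we obtain $V(z+u)\le V(z)+\Lambda(u)+C\|u\|^2$, where

$$\Lambda(u)=\langle p^*,u_w\rangle+C_0\|c\|\|u_w\|+A\big(\langle c,u_y\rangle+\kappa\|c\|\|u_x\|\big)+\frac{\langle d,Pu_v\rangle}{R\rho}+\frac{2C_0}{\rho}\|d\|\|u_w\|.$$

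The function $\Lambda$ is positively homogeneous and subadditive, and $|\Lambda(u)|\le Cn\|u\|$.

*Step 2: the exact direction.* Take $u=nD(\mathcal G(z),v)$. Then $u_w=-p-\rho(0,c)$ and $u_v=-R\rho(Rp_y+nv)$. By Lemma A.2, the five terms of $\Lambda(u)$ are at most, respectively,

$$\begin{aligned}
&-\|p\|^2+C_0\|p\|(\|d\|+R\|c\|)+C_0\rho\|c\|^2,\\
&C_0\|c\|\|p\|+C_0\rho\|c\|^2,\\
&A(1+\kappa)\|c\|\|p\|-A\rho\|c\|^2,\\
&-\tfrac{R\mu}{2}\|d\|^2+C_0n\|d\|,\\
&2C_0n\|d\|.
\end{aligned}$$

The fourth line uses $Pv=d+v^*$. Adding the five bounds gives

$$\Lambda(u)\le-\|p\|^2-\rho\|c\|^2-\tfrac{R\mu}{2}\|d\|^2+4C_0n\|d\|+C_1R\|p\|\|c\|.$$

By (A.2) and Young's inequality,

$$4C_0n\|d\|\le\tfrac{R\mu}{2}\|d\|^2+\tfrac{n^2}{8},\qquad C_1R\|p\|\|c\|\le\tfrac14\|p\|^2+(\rho-1)\|c\|^2.$$

Since $n^2\le2(\|p\|^2+\|c\|^2)$, we conclude that $\Lambda(u)\le-n^2/4$.

*Step 3: an inexact direction.* Let $e=|q-\mathcal G(z)|$. The map $q\mapsto|q|D(q,v)$ is $C$-Lipschitz. Hence, for some constant $C_2\ge1$,

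$$|q|\,\Lambda(D(q,v))\le-n^2/4+C_2ne.$$

If $e<n/(8C_2)$, then $0<|q|\le2n$, and so $\Lambda(D(q,v))\le-n/16$. Otherwise $n\le8C_2e$, and $\Lambda(D(q,v))\le Cn$ because $\|D\|\le C$. In both cases,

$$\Lambda(D(q,v))\le-n/16+Ce.$$

Average over $k$ using subadditivity, and apply Step 1. ∎

### A.3 Bounding Consecutive Updates

**Lemma A.5.** On every sample path, for all $t$ and $k$,

$$\|\bar v_t\|\le R,\qquad \operatorname{dev}(z_t)\le C\eta,\qquad \|v_t^{(k)}\|\le C,\qquad \|z_{t+1}^{(k)}-z_t^{(k)}\|\le C\eta.$$

*Proof.* The direction $D(q,v)$ is the sum of $(0,0,-R\rho v)$ and a bounded function of $q$. Hence

$$\bar z_{t+1}=\bar z_t+\frac\eta K\sum_kD(q_t^{(k)},\bar v_t).\tag{A.4}$$

Lemma A.4 gives $\|\bar v_t\|\le R$, so $\|\bar z_{t+1}-\bar z_t\|\le C\eta$.

Each local update applies the same nonexpansive linear map and adds a vector of norm at most $C\eta$. By (4.2), $\operatorname{dev}(z_{t+1})\le\frac12\operatorname{dev}(z_t)+C\eta$. Since $\operatorname{dev}(z_0)=0$, the remaining claims follow. ∎

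### A.4 Bounding Gradient Errors

The Lebesgue constant of $m$ Chebyshev nodes is at most $1+\frac2\pi\log m\le m$. Markov's polynomial inequality, applied to $\sum_i\pm L_i$, gives $\sum_i|L_i'|\le m(m-1)^2$ on $[-1,1]$. Since $\theta_i=L_i(-\gamma)+(L_i(0)-L_i(-\gamma))/\gamma$,

$$\sum_i|\omega_i|\le m^3,\qquad \sum_i|\theta_i|\le m^3.\tag{A.5}$$

**Lemma A.6.** Consider either estimator in Algorithm 1, with parameters $(m,\gamma,B)$ and mean fields $G^{(k)}$. Suppose that:

- the remainder of the degree-$(m-1)$ Taylor expansion of $G^{(k)}$ is at most $\beta\|u\|^m$ for every displacement $u$;
- at all query points, the error of one sample has conditional $L^s$ norm at most $\sigma$.

Then, for every $t$,

$$\mathbb E\Big\|\frac1K\sum_k\big(M_{\cdot,t}^{(k)}-G^{(k)}(z_t^{(k)})\big)\Big\|\le2m^3\beta\Big(\frac{C\eta}{\gamma}\Big)^m+6m^3\sigma\Big(\frac{\gamma}{KB}\Big)^{1/s'}.$$

For an individual worker, the same bound holds with $K$ replaced by $1$.

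*Proof.* Fix a worker and put $\psi(\alpha)=G(z_t+\alpha(z_t-z_{t-1})/\gamma)$. Then $\psi(0)=G(z_t)$ and $\psi(-\gamma)=G(z_{t-1})$. The error $\mathcal E_t=M_{\cdot,t}-G(z_t)$ satisfies

$$\mathcal E_t=(1-\gamma)\mathcal E_{t-1}+\Big[(1-\gamma)\psi(-\gamma)+\gamma\sum_i\theta_i\psi(\alpha_i)-\psi(0)\Big]+\gamma X_t.$$

Here $X_t$ is a mean of $B$ conditionally independent centered vectors, each with $L^s$ norm at most $m^3\sigma$.

By (4.1), the bracket vanishes when $\psi$ is replaced by its Taylor polynomial. By Lemma A.5 and (A.5), its norm is therefore at most $(\gamma^m+\gamma m^3)\beta(C\eta/\gamma)^m$. Summing with the weights $(1-\gamma)^j$ gives the first term of the claim.

The rest of the averaged error is a martingale sum over iterations, workers and samples. The $s$-th moments of its terms add up to at most

$$\sigma^s(KB/\gamma)^{1-s}+(m^3\sigma)^s(KB)^{1-s}\sum_{j\ge0}\gamma^s(1-\gamma)^{sj}\le2(m^3\sigma)^s\Big(\frac{\gamma}{KB}\Big)^{s-1}.$$

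Lemma A.3 gives the second term. ∎

Let $\mathcal G^{(k)}$ be defined like $\mathcal G$, using $f^{(k)}$ and $g^{(k)}$. These maps average to $\mathcal G$, and they are $C$-Lipschitz on $\{\|v\|\le C\}$.

**Lemma A.7.** With the parameters of Theorem 4.1,

$$\mathbb E\|\bar M_t-\mathcal G(\bar z_t)\|=O(\epsilon),\qquad \mathbb E\|M_t^{(k)}-\mathcal G^{(k)}(z_t^{(k)})\|=O(K\epsilon).$$

*Proof.* For the upper level, apply Lemma A.6 with $m=a$, $\beta=\ell/a!$ and $\sigma=\sigma_f$. Since $(\eta/\gamma_f)^a=\epsilon$, the choice of $B_f$ makes both terms $O(\epsilon)$.

For the lower level, the linear maps $z\mapsto(x,y+\tau\alpha_iv)$ have norm at most $2$. We may therefore take $m=b$ and $\beta=2^{b+1}b^3\ell/(\tau\,b!)$.

All query points have $\|v\|\le C$, because the extrapolation distance is at most $C\eta/\gamma_g=C\tau$. The finite difference has noise at most $b^3\sigma_g/\tau$ in $L^{s_g}$. Since $\sum_i\omega_i=0$, this noise is also at most $Cb^3\bar L$. The second component of $G_g^{(k)}$ has noise at most $\sigma_g\le\nu$. We may thus take $\sigma=Cb^3\nu$. The two terms of Lemma A.6 are then $O(\tau^{b-1})=O(\epsilon)$ and $O(\epsilon)$.

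Finally, (4.1) and Taylor's theorem give, for $\|v\|\le C$,

$$\|G_f^{(k)}(z)+G_g^{(k)}(z)-\mathcal G^{(k)}(z)\|\le\frac{b^3}{\tau}\cdot\frac{\ell}{b!}(C\tau)^b=O(\epsilon).$$

Combining these bounds with $\operatorname{dev}(z_t)\le C\eta$ proves the first claim. For one worker, each noise term grows by a factor $K^{1/s'}\le K$, which proves the second. ∎

### A.5 Bounding Consensus Errors

**Lemma A.8.** We have $\bar q_t=\bar M_t$ and $\mathbb E\operatorname{dev}(q_t)=O(\epsilon+2^{-t})$.

*Proof.* The identity holds because $\operatorname{Mix}$ preserves averages. By (4.2),

$$\operatorname{dev}(q_t)\le\frac12\operatorname{dev}(q_{t-1})+\frac1{K^2}\sum_k\|M_t^{(k)}-M_{t-1}^{(k)}\|.$$

For $t\ge1$, each summand has expectation $O(K\epsilon)$, by Lemmas A.5 and A.7 and the Lipschitz continuity of $\mathcal G^{(k)}$. For $t=0$, its expectation is at most $\Delta+O(K\epsilon)$. Unrolling the recursion proves the claim. ∎

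### A.6 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Lemmas A.7 and A.8 give

$$\mathbb E\max_k|q_t^{(k)}-\mathcal G(\bar z_t)|=O(\epsilon+2^{-t}).$$

Apply Lemma A.4 to (A.4), sum over $t$, and use (A.3). This gives

$$\frac1T\sum_{t<T}\mathbb E|\mathcal G(\bar z_t)|=O\Big(\frac1{\eta T}+\epsilon+\frac1T+\eta\Big)=O(\epsilon).$$

Lemma A.2(4) turns this into the bound on $\mathcal R$.

At each level, a worker uses at most $TB+\lceil B/\gamma\rceil=O(\epsilon^{-2}B)$ samples, because $\gamma\ge\epsilon$. Substituting $B_f$ and $B_g$ gives the stated counts. Each iteration calls $\operatorname{Mix}$ twice. ∎

*Proof of Corollary 4.2.* Use the order $m=\lceil2\log_2(1/\epsilon)\rceil$ in place of both $a$ and $b$, and set $\gamma_f=\gamma_g=\gamma=\epsilon/\tau$. Only Lemma A.7 needs to be checked again.

The Taylor constant $\ell/m!$ is now replaced by $\ell_0^m$. Each bias in the proof of that lemma is thus at most $Cm^6(C\ell_0\tau)^m/\tau$. Choose a constant $\tau\le1$ with $C\ell_0\tau\le\frac12$, and let $\epsilon\le\tau$. Then each bias is $O(m^6\epsilon^2)=O(\epsilon)$.

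The noise terms are $O\big(m^6\sigma(\gamma/(KB))^{1/s'}\big)$. They are $O(\epsilon)$ for $B=1+\lfloor\frac\gamma K(m^6\sigma/\epsilon)^{s'}\rfloor$. The rest of the proof is unchanged. ∎

## Appendix B: Proof of the Lower Bound

Sections B.1 and B.2 construct and analyze the tree function. Section B.3 turns it into a bilevel instance, and Sections B.4 and B.5 complete the proof. The symbols $T,R,\gamma,\theta,\rho,u,d$ are redefined here, and $C$ depends only on $b$. All workers receive the same distribution of losses, and $w_0=0$.

### B.1 Constructing the Tree Function

Take the complete binary tree with $2^n$ leaves. Number its $T=2^{n+1}-1$ nodes in post-order: first the left subtree, then the right subtree, then the node itself. Leaves have height $0$, and the root $T$ has height $n$. Writing $h(j)$ for the height of node $j$, put

$$r_h=2^{(h-n)/b},\qquad \varrho_j=r_{h(j)}.$$

Node $j$ has weight $\varrho_j^b$. A subtree of height $h$ then has total weight $(h+1)r_h^b$.

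Let $\phi(t)=\frac14(1+\tanh t)$, which takes values in $(0,\frac12)$. Let $\chi=0$ on $(-\infty,1]$, let $\chi=1$ on $[2,\infty)$, and let

$$\chi(t)=\Big(1+\exp\Big(\frac1{t-1}-\frac1{2-t}\Big)\Big)^{-1}\qquad(1<t<2).$$

This function is smooth, and $\chi'\ge8\chi(1-\chi)\ge4\min\{\chi,1-\chi\}$.

Given $u\in\mathbb R^T$, mark each node $j$ independently with probability $\chi_j=\chi(u_j/\varrho_j)$. Then run the following search.

> Test the root. If it is marked, return $I=T+1$. Otherwise make it the current node and repeat the following steps.
>
> - If the current node $j$ is a leaf, return $I=j$.
> - Otherwise test its left child, and move there if that child is unmarked.
> - If the left child is marked, test the right child, and move there if it is unmarked.
> - If both children are marked, return $I=j$.

Three properties follow from the post-order numbering.

- **(S1)** No node is tested twice. The tested heights are nonincreasing, and there are at most two tests per height.
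- **(S2)** The set $\{1,\dots,I-1\}$ is the disjoint union of the subtrees of the nodes that were tested and found marked.
- **(S3)** If $j$ is tested, then $I>j$ when $j$ is marked, and $I\le j$ otherwise.

Define the expected reward

$$F(u)=\mathbb E\Big[\sum_{j<I}\varrho_j^b+\varrho_I^b\,\phi(u_I/\varrho_I)\Big],$$

where the last term is omitted if $I=T+1$. Then $0\le F\le n+1$. By (S2), $F=\sum_{h=0}^nF_h$, where

$$F_h=(h+1)r_h^b\;\mathbb E\,\#\{\text{nodes of height }h\text{ tested and found marked}\}+Q_h,$$

$$Q_h=r_h^b\sum_{j:\,h(j)=h}\mathbb P(I=j)\,\phi(u_j/r_h).$$

### B.2 Characterizing the Tree Function

**Lemma B.1 (One term per scale).** For $0\le m\le b+1$,

$$\|\nabla^mF_h\|,\ \|\nabla^mQ_h\|\le C(n+1)\,r_h^{\,b-m}.$$

*Proof.* Fix $h$ and write $[\Psi]=\max_{0\le m\le b+1}r_h^m\sup_u\|\nabla^m\Psi(u)\|$.

The payoff whose expectation is $F_h$ is determined by the tests at heights at least $h-1$. Given their outcomes, it is a constant, possibly plus one function $r_h^b\phi(u_j/r_h)$. Its norm $[\cdot]$ is at most $C(n+1)r_h^b$.

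Now average over these tests in reverse order. Averaging over a test of node $j$ replaces two functions $\Psi_0,\Psi_1$ by $\Psi=\chi_j\Psi_1+(1-\chi_j)\Psi_0$. In the Leibniz rule, the terms with no derivative on $\chi_j$ form a convex combination. A term with $i\ge1$ derivatives on $\chi_j$ carries a factor $C(r_h/\varrho_j)^i$, and $r_h/\varrho_j\le2$. Therefore

$$[\Psi]\le\Big(1+C\frac{r_h}{\varrho_j}\Big)\max\{[\Psi_0],[\Psi_1]\}.$$

By (S1), the product of these factors along any run is at most $\exp\big(2C\sum_{i\ge h-1}2^{(h-i)/b}\big)$, which is a constant. The same argument applies to $Q_h$. ∎

**Lemma B.2 (No early stationary point).** Let $\theta=10^{-3}r_0^{b-2}/(n+1)$. If $u_T\le1$, then $\|\nabla F(u)-\theta u\|\ge\theta r_0$.

*Proof.* Let $\pi_j$ be the probability that $j$ is tested. This event does not depend on the mark of $j$.

If $j$ is not tested, its mark does not affect the reward. If $j$ is tested, (S3) shows that marking it raises the reward by at least $\varrho_j^b/2$. Differentiating through $\chi_j$ and through $\phi$ therefore gives

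$$\partial_jF\ge\varrho_j^{b-1}\Big(2\pi_j\min\{\chi_j,1-\chi_j\}+\mathbb P(I=j)\,\phi'(u_j/\varrho_j)\Big)\ge0.\tag{B.1}$$

Suppose that $|\partial_jF-\theta u_j|<\theta r_0$ for every $j$. Then $u_j>-r_0\ge-\varrho_j$ for every $j$. If $u_j\le2\varrho_j$, we also have $\partial_jF<3\theta\varrho_j$. Since $r_0^{b-2}\le\varrho_j^{b-2}$, (B.1) then gives

$$2\pi_j\min\{\chi_j,1-\chi_j\}+\mathbb P(I=j)\,\phi'(u_j/\varrho_j)<\frac{0.003}{n+1}.\tag{B.2}$$

If $u_j>2\varrho_j$, then $\chi_j=1$. Thus $\pi_j\min\{\chi_j,1-\chi_j\}\le0.0015/(n+1)$ for all $j$.

Consider the reference run in which $j$ is marked exactly when $\chi_j>\frac12$. It makes at most $2n+1$ tests. The probability that the random search first departs from this run at node $j$ is at most $\pi_j\min\{\chi_j,1-\chi_j\}$. Hence the two runs agree with probability at least $0.997$.

Since $u_T\le1=\varrho_T$, the root is unmarked. The reference run therefore returns a node $j\le T$ with $\chi_j\le\frac12$. For this node, $u_j/\varrho_j\in[-1,2]$, so

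$$\mathbb P(I=j)\,\phi'(u_j/\varrho_j)\ge0.997\,\phi'(2)>0.01.$$

This contradicts (B.2). ∎

**Lemma B.3 (Locality).** Let $0\le k<T$. On the open set $\{u:u_j<r_0\text{ for all }j>k\}$, each $F_h$ and $Q_h$ depends only on $u_1,\dots,u_{k+1}$. The coordinate $u_{k+1}$ enters only through $Q_{h(k+1)}$.

*Proof.* On this set, no node $j>k$ is ever marked. The law of the search therefore depends only on $u_1,\dots,u_k$, and (S2) gives $I\le k+1$. The only other dependence on $u$ is through $\phi(u_I/\varrho_I)$. ∎

### B.3 Constructing the Bilevel Instance

Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $U_1,\dots,U_T$. For $R\ge1$, put

$$\tilde F_h(x)=F_h(U^\top x)\big(1-\chi(\|x\|^2/R^2)\big),$$

and define $\tilde Q_0$ and $\tilde F$ in the same way. The derivatives of the cutoff are bounded independently of $d$ and $R$. So $\tilde F_h$ and $\tilde Q_0$ also satisfy Lemma B.1. In particular, $\|\nabla\tilde F\|\le C_3(n+1)^2$ for a constant $C_3$ independent of $R$.

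Choose $R=1+C_3(n+1)^2/\theta$, and let $\Psi(x)=\frac\theta2\|x\|^2-\tilde F(x)$. Then $\Psi\ge-(n+1)$, and

$$\|\nabla\Psi(x)\|\ge\theta r_0\qquad\text{whenever }\|x\|>R\text{ or }\langle U_T,x\rangle\le1.\tag{B.3}$$

For $\|x\|>R$, this follows from the choice of $R$. For $\|x\|\le R$, it follows from Lemma B.2, since $U^\top\nabla\Psi(x)=\theta u-\nabla F(u)$ with $u=U^\top x$.

Let $\psi(t)=t(1-\chi(t^2))$. This function is smooth, has compact support, and equals $t$ on $[-1,1]$. For $y=(y_0,\dots,y_n)$, define

$$f(x,y)=\frac1{n+1}\Big(\sum_{h=0}^ny_h+\frac{\gamma\theta}2\|x\|^2\Big),\qquad g(x,y)=\frac12\|y\|^2+\gamma\sum_{h=0}^n\tilde F_h(x)\,r_h\psi(y_h/r_h),$$

$$W(x,y)=\gamma\,\tilde Q_0(x)\,r_0\psi(y_0/r_0).$$

For $m\le b+1$, Lemma B.1 and the Leibniz rule show that

$$\big\|\nabla^m\big[\tilde F_h(x)\,r_h\psi(y_h/r_h)\big]\big\|\le C(n+1)r_h^{b+1-m}\le C(n+1).$$

Take $\gamma=\gamma_0/(n+1)^2$, with $\gamma_0=\gamma_0(b)\in(0,1]$ small enough that the following hold:

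- all derivatives of $g-\frac12\|y\|^2$ of order at most $b+1$ have norm at most $\frac12$;
- $\gamma|\tilde F_h|\le r_h$ for every $h$;
- $\|\nabla^mW\|\le\frac12r_0^{b+1-m}$ for $m\le b+1$.

Then $g(x,\cdot)$ is $\frac12$-strongly convex. Since $\psi'=1$ on $[-1,1]$, its minimizer is $y_h^*(x)=-\gamma\tilde F_h(x)$. Therefore

$$\Phi=\frac{\gamma}{n+1}\Psi.\tag{B.4}$$

We have $f(0)-\inf\Phi\le1$ and $\|\nabla f(0)\|+\|\nabla_yg(0)\|\le2$. Thus Assumption 3.1 holds with $(\ell,\mu,\Delta)=(2,\frac12,2)$ and every $a$. The function $f$ is a convex quadratic that does not depend on $U$. It is linear in $y$, so every penalty function $g+\delta f$ is also $\frac12$-strongly convex in $y$.

The sampled lower-level loss is

$$g(w;\zeta)=g(w)+(\zeta/\rho-1)W(w),\qquad \zeta\sim\operatorname{Bernoulli}(\rho),$$

where

$$\frac1\rho=\max\Big\{1,\ \min\Big\{\frac{\sigma_g}{r_0^b},\frac{\bar L}{r_0^{b-1}}\Big\}^{s_g'}\Big\}.\tag{B.5}$$

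The factor $\zeta/\rho-1$ is centered, vanishes if $\rho=1$, and has $L^{s_g}$ norm at most $2\rho^{-1/s_g'}$. The bounds on $\nabla W$ and $\nabla^2W$ now give Assumption 3.2.

Also, $\mathbb E|\zeta/\rho-1|\le2$. The sample gradients and Hessians are therefore $3$-Lipschitz in first moment, as claimed in Remark 4.4.

### B.4 Bounding the Progress of an Algorithm

**Lemma B.4.** Let $N\le2^n/(4\rho)$ and $d\ge T+16(N+1)n_qTR^2/r_0^2$. For every algorithm that uses $N$ samples, there is a matrix $U$ for which its output satisfies $\mathbb E\|\nabla\Psi(\hat x)\|\ge\theta r_0/2$.

*Proof.* Draw $U$ uniformly, independently of the algorithm's seed and of $\zeta_1,\dots,\zeta_N$. Define a counter with $k_0=0$. Set $k_t=k_{t-1}$ if node $k_{t-1}+1$ is a leaf and $\zeta_t=0$. Otherwise set $k_t=\min\{T,k_{t-1}+1\}$.

The counter is independent of $U$. Reaching $T$ requires at least $2^n$ successes, so Markov's inequality gives $\mathbb P(k_N=T)\le N\rho/2^n\le\frac14$.

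Consider a simulated run in which round $t$ is answered with the columns $U_j$, $j>k_t$, replaced by zero. Treat the output as a query in round $N+1$.

Condition on the seed and the Bernoulli variables. The queries in round $t$ are then functions of $U_1,\dots,U_{k_{t-1}}$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-T$. For a query with $\|x\|\le2R$ and for $j>k_{t-1}$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle U_j,x\rangle|\ge r_0\big)\le\frac{4R^2}{r_0^2(d-T)}.$$

By a union bound, with probability at least $\frac34$ none of these events occurs in the simulated run.

In that case, the true and simulated sample losses agree in a neighborhood of every query. If $\|x\|>2R$, this holds because the cutoff vanishes. If $\|x\|\le2R$ and $k_{t-1}<T$, Lemma B.3 shows that the loss depends only on the first $k_{t-1}+1$ coordinates of $U^\top x$. If moreover node $k_{t-1}+1$ is a leaf and $\zeta_t=0$, the term containing $\tilde Q_0$ cancels, so only the first $k_{t-1}$ coordinates matter. Thus only the first $k_t$ columns are ever used.

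By induction on $t$, the true and simulated runs coincide on this event. With probability at least $\frac12$, they coincide and $k_N<T$. The output then satisfies the condition in (B.3). Taking expectations and fixing a suitable $U$ proves the lemma. ∎

### B.5 Proof of Theorem 4.3

*Lower level.* By (B.4) and Lemma B.4, every algorithm with at most $2^n/(4\rho)$ lower-level samples has an instance on which

$$\mathbb E\|\nabla\Phi(\hat x)\|\ge\epsilon_n:=\frac{\gamma\theta r_0}{2(n+1)}=\frac{\gamma_0}{2000}\cdot\frac{2^{-n(b-1)/b}}{(n+1)^4}.$$

Choose the largest $n$ with $\epsilon_n>\epsilon$. Then $n=O(\log(1/\epsilon))$ and

$$\epsilon\le r_0^{b-1}\le C(n+1)^4\epsilon.$$

Since $2^n=r_0^{-b}$, (B.5) gives

$$\frac{2^n}{4\rho}=\tilde\Omega\Big(\epsilon^{-\frac b{b-1}}\big[1+(\nu/\epsilon)^{s_g'}\big]\Big).$$

Access to $f$ does not help, because $f$ does not depend on $U$. This proves part 1.

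*Upper level.* Build the tree with $a+1$ in place of $b$, and set

$$f(x,y)=\gamma\Psi(x),\qquad g(x,y)=\tfrac12\|y\|^2,\qquad f(w;\zeta)=f(w)-(\zeta/\rho-1)\gamma\tilde Q_0(x).$$

Then $\Phi=\gamma\Psi$. For small $\gamma_0$, Lemma B.1 gives Assumption 3.1 and $\|\nabla(\gamma\tilde Q_0)\|\le\frac12r_0^a$. Assumption 3.2 therefore holds with $1/\rho=\max\{1,(\sigma_f/r_0^a)^{s_f'}\}$.

The proof of Lemma B.4 applies without change, since $\tilde Q_0$ again cancels when $\zeta=0$. The same choice of $n$ gives

$$\frac{2^n}{4\rho}=\tilde\Omega\Big(\epsilon^{-\frac{a+1}{a}}\big[1+(\sigma_f/\epsilon)^{s_f'}\big]\Big),$$

which proves part 2. ∎
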